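# Tracking Dynamic Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

Players of electronic games improve, tire, and take turns at the controller. The difficulty adjustment algorithm POSM of Missura and Gärtner makes no provision for this: it is an exponential update algorithm in which no observation ever expires. We ask whether it can follow a changing player nevertheless. We show that $(i)$ POSM recovers from every history within a bounded number of mistakes if and only if the difficulty settings form a disjoint union of chains, $(ii)$ on a chain it competes with moving settings, with the optimal leading constant 2 at every learning rate, $(iii)$ against a stochastic player on a chain it has exactly the long-run frequencies of the classical up-and-down method, and $(iv)$ on a grid its mistakes can grow exponentially with the amount of change, while hiding most of the partial order from it makes the growth linear at the optimal rate.

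## 1 Introduction

A difficulty setting that suits a player today may bore her next week. Missura and Gärtner [15] modelled difficulty adjustment as a game between a *master* and a *player* on a partially ordered set, and bounded the mistakes of their algorithm POSM in terms of the best static setting. In their experiments with slowly changing players, POSM did better than every static setting. They left this gap between theory and experiment open.

The observation is puzzling because POSM has no mechanism for forgetting. It penalises each setting contradicted by an observation, and the penalty stays forever. Algorithms of this kind can usually be made to cling to an outdated choice for a time proportional to the length of the history. This leads to our question: *does POSM forget by itself, and on which partial orders?*

We make the question precise (in Section 2) and recall the algorithm (in Section 4). We then prove that POSM forgets exactly on disjoint unions of chains, determine its recovery time up to a constant factor, and derive mistake bounds for changing players (in Section 5). Finally we analyse stochastic and evil adversaries (in Section 6). On the $7\times7$ grid used in [15], a player who changes $V$ labels can force $2^{\Omega(V)}$ mistakes. If POSM is told only the order within each row, it makes $O(V+1)$ mistakes against the same players.

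## 2 Formalisation

Let $(\mathcal K,\succ)$ be a partially ordered set of $K\ge2$ settings, where $x\succ y$ means that $x$ is more difficult than $y$. Its width, the size of a largest antichain, is $\omega$. In each round $t=1,\dots,T$ of the game of [15]:

1. the *player* labels every setting 'too easy', 'just right', or 'too difficult', such that the labels occur in this order along every ascending chain,
2. the *master* proposes a setting $k_t$ without seeing the labels, and
3. the *master* is told the label of $k_t$.

The round is a mistake unless this label is 'just right', and $m$ denotes the number of mistakes. A labelling need not contain a 'just right' setting. We measure the ability to follow the *player* in three ways.

- The **recovery time** $R$ is the supremum of the number of mistakes in an interval of rounds throughout which one fixed setting is 'just right'. The history before the interval is arbitrary.
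- A **comparator** is a sequence of settings $u_1,\dots,u_T$. It is wrong in $M$ rounds, switches $S$ times, and uses $N$ distinct settings. On the chain $\{1,\dots,K\}$ its path length is $P=\sum_{t\ge2}|u_t-u_{t-1}|$.
- The number of **relabellings** is $V=\sum_{t\ge2}V_t$, where $V_t$ settings change their label between rounds $t-1$ and $t$. We write $M_0$ for the number of rounds without a 'just right' setting.

The following simple fact will serve as our yardstick.

**Observation 0.** *Let $\tau=\max\{1,\omega-1\}$. Against any deterministic master, some player forces a mistake in every round while keeping one setting 'just right'. Her labels are constant on blocks of $\tau$ rounds, and at most two change between blocks. On a chain, the 'just right' setting is always 1 or 2.*

*Proof.* On a chain, make 1 or 2 the only 'just right' setting, avoiding the next proposal. Otherwise take an antichain $X$ of size $\omega$. Label the settings strictly below some element of $X$ 'too easy' and the rest 'too difficult'. At the start of each block, simulate the *master* against this labelling for $\omega-1$ rounds. Some $x\in X$ is not proposed. Make it 'just right' during the block. $\square$

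## 3 Related Work

On a chain, POSM proposes a weighted median and updates the weights multiplicatively. This scheme goes back to Horstein [13] and to Burnashev and Zigangirov [3], and it was extended to graphs in [9]. With learning rate $\beta$, the guarantee of [15] for a static setting on a chain is
$$m\le\frac{\ln K+M\ln(1/\beta)}{\ln\frac{2}{1+\beta}}.$$
Dereniowski et al. [4, Theorem 3.1] obtain the same expression for searching a graph with $M$ lies. The coefficient of $M$ always exceeds 2 and is unbounded as $\beta\to0$. We show that POSM attains the coefficient 2 for every $\beta$, with an additive term $O(K)$.

The established way to make exponential weights follow a moving target is to alter them, by a floor on the weights [14], by sharing weight [12], or by mixing in past weights [2]. Guarantees on all intervals were studied in [11] and path length bounds in [17]. Closest to our problem are Emamjomeh-Zadeh et al. [8] and Gao et al. [10], who track a target on a graph from directional feedback with random noise. Their algorithms build a model of the target's moves into the update, and their bounds grow with the number of rounds. Our bounds hold for adversarial labels, do not depend on the number of rounds, and concern the unaltered update. As far as we know, they are the first tracking guarantees for plain weighted median search.

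A much older *master* is the up-and-down method [7, 5], which takes one step in the direction of the feedback (see also [10]). By considering its distance to the comparator, one sees that it makes at most $2M+P+K$ mistakes on a chain. However, it can need about $K/2$ mistakes to find a static setting, where POSM needs $O(\ln K)$. Our results say that POSM starts as a binary search and later behaves like this method.

Bounded weights under inconsistent data are also known from the perceptron cycling theorem [1]. The idea of deducing long-run frequencies from bounded weights, used in Section 6.1, underlies herding [16].

## 4 Algorithm

---

**Algorithm 1** POSM [15]

**Require:** $\beta\in(0,1)$ and $(\mathcal K,\succ)$

1. Set $w_1(x)=1$ for all $x$.
2. In round $t$, let $A_t(x)=\sum_{y\succeq x}w_t(y)$ and $B_t(x)=\sum_{y\preceq x}w_t(y)$.
3. Propose a setting $k_t$ maximising the *score* $s_t(x)=\min\{A_t(x),B_t(x)\}$.
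4. If $k_t$ is 'too easy', multiply the weights of all $x\preceq k_t$ by $\beta$. If it is 'too difficult', do so for all $x\succeq k_t$. Keep all other weights.

---

Ties are broken by any fixed deterministic rule. We write $\gamma=1/\beta$ and $W_t=\sum_xw_t(x)$. Unless stated otherwise, constants in $O$, $\Omega$, and $\Theta$ depend only on $\beta$.

Let $E_t(x)$ and $D_t(x)$ count the responses 'too easy' and 'too difficult' to proposals of $x$ before round $t$. Then
$$w_t(x)=\beta^{L_t(x)},\qquad\text{where}\quad L_t(x)=\sum_{k\succeq x}E_t(k)+\sum_{k\preceq x}D_t(k).$$
We call $L_t(x)$ the number of penalties of $x$ and put $\ell_t=\min_xL_t(x)$. We drop $t$ when it is clear.

The key quantity in our analysis is the *depth*
$$r_t(x)=s_t(x)/w_t(x)\ge1.$$
A deep setting is buried between much heavier weight on both sides. On a chain, a setting can only get deeper when it is itself proposed, and then only by an additive one, although the updates are multiplicative. This is the source of forgetting.

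Given a partition $\mathcal C$ of $\mathcal K$ into chains, $\mathcal C$-POSM denotes Algorithm 1 run after deleting all relations between different chains. By Dilworth's theorem [6] we can take $|\mathcal C|=\omega$. The static bound of [15] depends on the order only through the size of a chain cover, so $\mathcal C$-POSM retains it.

## 5 Theory

We begin with the answer to our question.

**Theorem 1.** *The recovery time of POSM is finite if and only if $\mathcal K$ is a disjoint union of mutually incomparable chains. If $\mathcal C$ is the set of these chains and $h$ the size of the largest, then*
$$R=\Theta(|\mathcal C|\,h).$$
*Moreover, in every interval of rounds in which some fixed setting is wrong $M$ times, POSM then makes at most $2|\mathcal C|M+O(|\mathcal C|h)$ mistakes.*

The first observation holds for every partial order. Let $q=\lfloor\log_\gamma K\rfloor+1$.

**Observation 1.1.** *The value $\ell$ grows by at most one per mistake and tends to infinity with the number of mistakes. Let $a\ne b$. A setting above both is not proposed while $D(a)+D(b)\ge\ell+q$. A setting below both is not proposed while $E(a)+E(b)\ge\ell+q$.*

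*Proof.* A mistake adds at most one penalty to each setting. A heaviest setting has score at least $\beta^\ell\ge W/K$, so each mistake multiplies $W$ by at most $1-(1-\beta)/K$. If $z$ is above $a$ and $b$, then $s(z)\le A(z)\le K\beta^{D(a)+D(b)}<\beta^\ell$. The last claim is symmetric. $\square$

Next consider the chain $\{1,\dots,K\}$.

**Observation 1.2.** *On a chain,*
$$A_t(k_t)\ge W_t/2\qquad\text{and}\qquad B_t(k_t)\ge W_t/2,\tag{1}$$
$$w_t(x+1)/w_t(x)=\gamma^{E_t(x)-D_t(x+1)}.\tag{2}$$

Inequality (1) is from [15]: the least $k$ with $B(k)\ge W/2$ also has $A(k)\ge W/2$. Identity (2) follows from the formula for $L$.

**Proposition 1.1.** *On a chain, $B_t(x+1)\le(1+\gamma)B_t(x)$ and $A_t(x)\le(1+\gamma)A_t(x+1)$. Hence the scores of neighbours differ by a factor of at most $1+\gamma$.*

*Proof.* By symmetry it suffices to show $w_t(x+1)\le\gamma B_t(x)$. This holds initially. The ratio $w(x+1)/B(x)$ can only increase in a round in which some $k_t\le x$ is 'too easy'. In such a round, (1) gives
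$$w_{t+1}(x+1)\le W_t-B_t(k_t)\le B_t(k_t)\le\gamma B_{t+1}(x).\qquad\square$$

**Proposition 1.2.** *On a chain, the following hold.*

*(a) If round $t$ is a mistake with $k_t=x$, then $r_{t+1}(x)\le r_t(x)+1$. Otherwise $r_{t+1}(x)\le r_t(x)$.*

*(b) If $x$ has the same label in rounds $t,\dots,t'-1$, then $r_{t'}(x)\le r_t(x)+1$.*

*Proof.* (a) Suppose $k_t>x$. By (1),
$$B_t(x)\le W_t-A_t(k_t)\le A_t(k_t)\le A_t(x),$$
so $r_t(x)=B_t(x)/w_t(x)$. Whatever the response, the weights of $1,\dots,x$ are all multiplied by the same factor. Thus $r_{t+1}(x)\le B_{t+1}(x)/w_{t+1}(x)=r_t(x)$. The case $k_t<x$ is symmetric.

If $k_t=x$, then (1) and $A_t(x)+B_t(x)=W_t+w_t(x)$ give $|A_t(x)-B_t(x)|\le w_t(x)$. Hence both $A_t(x)/w_t(x)$ and $B_t(x)/w_t(x)$ are at most $r_t(x)+1$. A mistake leaves one of these two ratios unchanged.

(b) If none of these rounds is a mistake at $x$, apply (a). Otherwise assume by symmetry that the label is 'too difficult'. Just before the first mistake at $x$ we have $A(x)/w(x)\le r_t(x)+1$, by the proof of (a). This ratio bounds the depth from above. It can only increase when some $k\ge x$ is 'too easy', which the label of $x$ excludes. $\square$

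Additive increases could still accumulate. We exclude this by showing that the set of possible depths has gaps too wide to cross.

**Proposition 1.3.** *On a chain, $W_t/w_t(x)\le\kappa^K$, where $\kappa=17\gamma(1+\gamma)(1-\sqrt\beta)^{-2}$.*

*Proof.* The depth of $x$ is always a sum of at most $K$ integer powers of $\gamma$, and initially it is at most $K$. Suppose that it reaches an integer $Y\ge2K$ or more. By Proposition 1.2(a) it visits each interval $[j,j+1)$ with $j=K,\dots,Y-1$. So the sums below $Y$ have at least $Y/2$ different integer parts.

Deleting the terms of size at most $1/K$ lowers such a sum by at most one. The remaining terms are among the $J$ powers of $\gamma$ in $(1/K,Y)$, where $\gamma^J\le\gamma KY$. There are at most $\binom{K+J}{K}$ truncated sums, and each accounts for at most two integer parts. The binomial theorem gives $\binom{K+J}{K}(\sqrt\beta)^J(1-\sqrt\beta)^K\le1$. Therefore
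$$Y/2\le2\sqrt{\gamma KY}\,(1-\sqrt\beta)^{-K},$$
that is, $Y\le16\gamma K(1-\sqrt\beta)^{-2K}$.

It follows that $r_t(x)\le17\gamma K(1-\sqrt\beta)^{-2K}$ at all times. Proposition 1.1 gives $W_t/s_t(x)\le(1+\gamma)^{K-1}$. Multiply the two bounds and use $17\gamma K\le(17\gamma)^K$. $\square$

On a disjoint union of chains, let $W_t^c$ be the weight of chain $c$ and $W^*_t=\max_cW^c_t$. The proposal satisfies $s_t(k_t)\ge W_t^*/2$, and only its own chain is updated. Thus (1) holds within that chain, and (2) and Propositions 1.1 to 1.3 apply to each chain separately.

**Proposition 1.4.** *On a disjoint union of chains, $W^c_t\ge\beta W^*_t/2$ from the first update of $c$ on. Furthermore, for all $t,x,y$,*
$$|L_t(x)-L_t(y)|\le\Lambda:=\log_\gamma(2\gamma h\kappa^h)=O(h).$$

*Proof.* Just before an update of $c$ we have $W^c\ge W^*/2$. The update reduces $W^c$ by a factor of at most $\gamma$, and $W^*$ never increases. This proves the first claim. Before the first update, $W^c\ge1\ge W^*/h$. So for $x\in c$ we always have $w(y)\le W^*\le2\gamma hW^c\le2\gamma h\kappa^hw(x)$. $\square$

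The exponential dependence on $h$ is necessary.

**Proposition 1.5.** *Let $c=\{1,\dots,h\}$ be a largest chain in a disjoint union, and let $\delta=\beta^2(1-\beta)/3$. After any history, the player can reach a state with $W^c\ge(1+\delta)^{\lfloor h/2\rfloor-1}w(1)$.*

*Proof.* The *player* labels all other chains 'too easy' and plays stages $j=1,\dots,\lfloor h/2\rfloor$. In stage $j$, the settings $1,\dots,2j-1$ are 'too easy' and the rest of $c$ is 'too difficult'. The stage ends once two consecutive proposals on $c$ have been in the pair $\{2j-1,2j\}$.

Every stage ends. Otherwise $c$ would receive infinitely many proposals, by Observation 1.1. For $x\le2j-2$, the count $D(x+1)$ is constant during the stage, so $E(x)$ is bounded by (2) and Proposition 1.3. Likewise $D(x)$ is bounded for $x\ge2j+1$. Hence almost all proposals on $c$ would be in the pair.

Let $a$, $p$, and $b$ be the weight below, in, and above the pair. By (1), $|a-b|\le p$ before each of the last two proposals. The first of the two updates multiplies exactly one of $a,b$ by $\beta$ and does not increase $p$. So before it, $(1-\beta)a\le2p$ or $(1-\beta)b\le2p$. In both cases $a\le3p/(1-\beta)$. After the two updates we therefore have $p\ge\delta a$.

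In later stages this pair is 'too easy', so an update that penalises one of its members penalises everything below it. The ratio $p/a$ therefore does not decrease. At the end, $B(2j)\ge(1+\delta)B(2j-2)$ for all $2\le j\le\lfloor h/2\rfloor$. $\square$

*Proof (of Theorem 1).* Let $\mathcal K$ be a disjoint union of chains. A setting is only penalised when it is wrong. If some setting is wrong $M$ times in an interval, then by Proposition 1.4 every setting is penalised at most $M+2\Lambda$ times in it. Every mistake penalises the top or the bottom of a chain. So the interval contains at most $2|\mathcal C|(M+2\Lambda)$ mistakes, and $R\le4|\mathcal C|\Lambda$.

For the lower bound, label everything 'too easy' until all chains have been updated, and then apply Proposition 1.5. Every chain now has weight at least $\frac\beta2(1+\delta)^{\lfloor h/2\rfloor-1}w(1)$. From now on, let setting 1 of $c$ be 'just right' and all others 'too difficult'. Its score stays equal to $w(1)$, so it is not proposed until every chain has weight at most $2w(1)$. Each mistake reduces only one chain, by a factor of at most $\gamma$. Hence
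$$R\ge|\mathcal C|\cdot\frac{(\lfloor h/2\rfloor-1)\ln(1+\delta)-\ln(4\gamma)}{\ln\gamma}.$$
This is $\Omega(|\mathcal C|h)$ once $h$ exceeds a constant. For smaller $h$, Observation 0 gives $R\ge|\mathcal C|/2$.

If $\mathcal K$ is not a disjoint union of chains, comparability is not transitive. So there are incomparable $a,b$ and a setting $z$ above both or below both, say above. Label all settings $\succeq a$ or $\succeq b$ 'too difficult' and the rest 'too easy', until $\ell$ reaches an arbitrarily large value $\ell'$. Then $L(a)=D(a)$ and $L(b)=D(b)$, so $D(a)+D(b)\ge2\ell'$. Now make $z$ 'just right', the settings above it 'too difficult', and the rest 'too easy'. By Observation 1.1, at least $\ell'-q$ mistakes follow. Thus $R=\infty$. $\square$

Theorem 1 allows $\Theta(K)$ mistakes for every change on a chain. We show next that small changes are much cheaper.

**Theorem 2.** *On a chain, for every $\beta$, every player, and every comparator, POSM satisfies*
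$$m=O(M+P+N\ln K)$$
*and*
$$m\le2M+O\big(K+N\ln K+P\ln(2+M/P)\big),$$
*where the last summand is zero if $P=0$.*

The proof follows the weight of the comparator. Its total loss through switching is
$$\Delta=\sum_{t=2}^T\ln\frac{w_t(u_{t-1})}{w_t(u_t)}.$$

**Observation 2.1.** *On any partial order, $u_t$ is penalised in round $t$ only if it is wrong. Telescoping therefore gives*
$$\ln\frac1{w_{T+1}(u_T)}\le M\ln\gamma+\Delta.$$

A single step of the comparator can be expensive, because a neighbour can be deep. However, depth is created so slowly that this cannot happen often.

**Proposition 2.1.** *On a chain, if $S\ge1$, then*
$$\Delta\le P\ln(1+\gamma)+(N-1)\ln K+S\ln(1+m/S)+S.$$

*Proof.* Let $Q=1+m/S$ and $\lambda_t(x)=\ln\max\{1,r_t(x)/Q\}$. Then $\lambda_t\le\ln r_t\le\lambda_t+\ln Q$. Since $w=s/r$, Proposition 1.1 yields
$$\Delta\le P\ln(1+\gamma)+S\ln Q+\sum_{t=2}^T\big(\lambda_t(u_t)-\lambda_t(u_{t-1})\big).$$

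Let $U$ be the set of settings used by the comparator, and let $F_t=\sum_{x\in U\setminus\{u_t\}}\lambda_t(x)\ge0$. By Proposition 1.2(a), a mistake increases $\lambda$ at no more than one setting, and by at most $1/Q$. Hence
$$\lambda_t(u_t)-\lambda_t(u_{t-1})=\sum_{x\in U\setminus\{u_{t-1}\}}\lambda_t(x)-F_t\le F_{t-1}-F_t+\frac{\mathbf 1[\text{round }t-1\text{ is a mistake}]}{Q}.$$
The sum over $t$ is at most $F_1+m/Q\le(N-1)\ln K+S$. $\square$

*Proof (of Theorem 2).* By (1), $w_{T+1}(u_T)\le W_{T+1}\le K\big(\frac{1+\beta}2\big)^m$. With Observation 2.1,
$$m\ln\frac2{1+\beta}\le\ln K+M\ln\gamma+\Delta.\tag{3}$$
Every mistake penalises setting 1 or setting $K$. Together with Proposition 1.1, this gives
$$\beta^m\ge w_{T+1}(1)\,w_{T+1}(K)\ge(1+\gamma)^{-(K-1)}w_{T+1}(u_T)^2,$$
and so
$$m\le2M+\frac{(K-1)\ln(1+\gamma)+2\Delta}{\ln\gamma}.\tag{4}$$

If $P=0$, then $\Delta=0$ and we are done. Otherwise $1\le S\le P$. For $0<\varepsilon\le1$ we have $S\ln(1+m/S)\le\varepsilon m+S\ln(1/\varepsilon)$. Taking $\varepsilon=\frac12\ln\frac2{1+\beta}$, inequality (3) and Proposition 2.1 give the first bound. The first bound in turn implies
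$$S\ln(1+m/S)\le P\ln(1+m/P)=O\big(P\ln(2+M/P)+N\ln K\big).$$
The second bound now follows from (4) and Proposition 2.1. $\square$

For a static comparator, (3) is the bound of [15] and (4) reads $m\le2M+O(K)$. Against the *player* of Observation 0, one of the settings 1 and 2 has $M\le m/2$, and the comparator that is always right has $P<m$ and $N\le2$. So no deterministic *master* improves on the coefficient 2 or on the linear dependence on $P$.

Theorem 2 also shows how POSM can beat every static setting. If a 'just right' setting drifts slowly along the chain, the mistakes are bounded in terms of the distance it travels, however long the game lasts.

Our third result carries tracking over to all partial orders.

**Theorem 3.** *For every partition $\mathcal C$ of a partially ordered set into chains, $\mathcal C$-POSM satisfies*
$$m\le2|\mathcal C|M_0+O\big(|\mathcal C|(V+K\ln K)\big).$$

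With $|\mathcal C|=\omega$, this is $O(\omega)$ mistakes per relabelling. The rate is optimal on every partial order, since Observation 0 forces $m\ge\omega V/4$ on any deterministic *master* in arbitrarily long games with $M_0=0$.

In the proof, all scores and depths refer to the disjoint union. Let $v_t^c$ be the lowest setting of $c$ that is not 'too easy' in round $t$, or the top of $c$ if there is none. If $c$ contains a 'just right' setting, then $v^c_t$ is one. Measuring distances within chains, we have $\sum_c|v^c_t-v^c_{t-1}|\le V_t$.

Let $\bar r_t(x)$ be the minimum of $r_i(x)$ over those $i\le t$ for which $x$ has the same label in rounds $i,\dots,t$. Define
$$\mu_t(x)=\ln\bar r_t(x),\qquad\zeta_t(x)=\ln\max\Big\{1,\frac{\beta W^*_t}{2s_t(x)}\Big\},\qquad\psi_t=\mu_t+\zeta_t.$$

**Observation 3.1.** *By Proposition 1.2(b), $\bar r_t\le r_t\le2\bar r_t$, and so*
$$\psi_t(x)\le\ln\frac{W_t^*}{w_t(x)}\le\psi_t(x)+\ln(4\gamma).$$
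*For the same reason, $\mu_t(x)\le\mu_{t-1}(x)+\ln2$ if $x$ is relabelled between rounds $t-1$ and $t$. Otherwise $\mu_t(x)\le\mu_{t-1}(x)$.*

**Proposition 3.1.** *For every chain $c$, $\zeta_{t+1}(v^c_t)\le\zeta_t(v^c_t)$.*

*Proof.* Write $v=v_t^c$. As $W^*$ never increases, we need only consider a mistake on $c$. If $k_t\succ v$, then $k_t$ is 'too difficult'. Hence $B(v)$ is unchanged, while $A_{t+1}(v)\ge\beta A_t(k_t)\ge\beta W^*_t/2$. This gives $s_{t+1}(v)\ge\min\{s_t(v),\beta W_t^*/2\}$, which implies the claim. If $k_t\prec v$, then $k_t$ is 'too easy' and the argument is symmetric. If $k_t=v$, then $s_{t+1}(v)\ge\beta W_t^*/2$. $\square$

*Proof (of Theorem 3).* Choose a chain $c_t$ that contains a 'just right' setting whenever there is one, keeping $c_t=c_{t-1}$ if $V_t=0$. The comparator $u_t=v_t^{c_t}$ is wrong $M_0$ times and switches at most $V$ times. By Observation 3.1,
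$$\Delta\le V\ln(4\gamma)+\sum_{t=2}^T\big(\psi_t(u_t)-\psi_t(u_{t-1})\big).$$

Put
$$G_t=\sum_{x\ne u_t}\mu_t(x)+\sum_{c\ne c_t}\zeta_t(v_t^c)\ge0.$$
Proposition 1.1 gives $\sum_c\zeta_t(v^c_t)\le\sum_c\zeta_t(v^c_{t-1})+V_t\ln(1+\gamma)$. Therefore
$$
\begin{aligned}
G_t+\psi_t(u_t)-\psi_t(u_{t-1})&\le\sum_{x\ne u_{t-1}}\mu_t(x)+\sum_{c\ne c_{t-1}}\zeta_t(v^c_{t-1})+V_t\ln(1+\gamma)\\
&\le G_{t-1}+V_t\ln(2+2\gamma),
\end{aligned}
$$
where the last step uses Observation 3.1 and Proposition 3.1.

Since $G_1\le2K\ln K$, summing gives $\Delta\le2K\ln K+V\ln(8\gamma(1+\gamma))$. Counting penalties at the ends of the chains, Proposition 1.4 and Observation 2.1 now yield
$$m\le2|\mathcal C|\big(L_{T+1}(u_T)+\Lambda\big)\le2|\mathcal C|\big(M_0+\Delta/\ln\gamma+\Lambda\big).\qquad\square$$

## 6 Adversaries

The experiments of [15] use stochastic and evil adversaries, on chains and on a grid. We analyse one adversary of each kind: a stochastic one on a chain, where POSM forgets, and an evil one on a grid, where it does not.

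### 6.1 Stochastic Adversary

Let the labellings of a chain be independent and identically distributed. Setting $x$ is 'too easy' with probability $e(x)$ and 'too difficult' with probability $d(x)$. One might expect the weights to concentrate and POSM to settle on one setting. Proposition 1.3 rules out unlimited concentration, and it determines what happens instead.

**Theorem 4.** *Suppose that no setting is 'just right' with probability one. For every $\beta$, the frequencies of the proposals of POSM converge almost surely to the unique distribution $\pi$ with*
$$\pi(x)\,e(x)=\pi(x+1)\,d(x+1)\qquad(1\le x<K).$$
*Moreover, $m/T\to\sum_x\pi(x)\big(e(x)+d(x)\big)$ almost surely.*

*Proof.* Let $n_t(x)$ count the proposals of $x$ before round $t$. Both $E_t(x)-e(x)n_t(x)$ and $D_t(x)-d(x)n_t(x)$ are martingales with bounded increments, so they are $o(t)$ almost surely. By (2) and Proposition 1.3, $|E_t(x)-D_t(x+1)|=O(K)$. Thus every limit point of the frequencies solves the equations.

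For uniqueness, note that $e$ is non-increasing and $d$ is non-decreasing. We cannot have $e(x)=d(x+1)=0$, as $x$ would then be 'just right' almost surely. The equations with $d(x+1)=0$ form an initial segment and force $\pi(x)=0$. Those with $e(x)=0$ form a final segment and force $\pi(x+1)=0$. The others fix all ratios among the remaining settings. The limit of $m/T$ follows from the same martingales. $\square$

These are the balance equations of the up-and-down method. In the long run, neither the weights nor the choice of $\beta$ affect the mistake rate.

For example, let $K=3$ and let the only 'just right' setting be 1, 2, or 3 with probabilities $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$, where $0<\varepsilon<1/3$. The best static setting errs at rate $2\varepsilon$, and POSM errs at rate $4\varepsilon(1-\varepsilon)/(1+\varepsilon)$. So even stochastic players approach the factor 2 of Theorem 2.

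### 6.2 Evil Adversary

An infinite recovery time need not by itself lead to many mistakes per change, since a long delay has to be prepared by a long history. On a grid, however, the *player* can use each delay to prepare a longer one.

**Theorem 5.** *Let $\mathcal K=\{1,\dots,n\}^2$ with the product order and $n\ge6$, and let $\varphi=(1+\sqrt5)/2$. For every $V$ there is a player with at most $V$ relabellings and exactly one 'just right' setting in every round, against whom POSM makes $\Omega(\varphi^{V/4})$ mistakes. The constant depends on $n$ and $\beta$.*

*Proof.* Let $X$ be the antichain of the six settings with coordinate sum 7. For $i=1,2,3$ define
$$X_i=\{(2i-1,\,8-2i),\,(2i,\,7-2i)\},\qquad y_i=(2i-1,\,7-2i),\qquad z_i=(2i,\,8-2i).$$
The pairs $X_i$ partition $X$. The elements of $X$ above $y_i$ are exactly those of $X_i$, and so are the elements of $X$ below $z_i$. We write $E(X_i)$ and $D(X_i)$ for the counts summed over a pair.

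Apart from the one 'just right' setting, settings with sum below 7 will always be 'too easy', and those with sum above 7 'too difficult'. An element of $X$ is then penalised only when it is itself proposed. Consequently, at all times,
$$E(X_i)+D(X_i)\ge2\ell.\tag{5}$$

The game starts with a warm-up in which all three pairs have the label 'too difficult'. As an exception, in each of its rounds one element of $X$ other than the proposal is 'just right'. The warm-up ends when $\ell$ reaches $\ell^{(0)}=3q+1$. By Observation 1.1, it needs only a constant number of relabellings.

Phases $j=1,2,\dots$ follow. At the start of phase $j$, the previous 'just right' setting returns to its regular label, and the *player* reverses the label of the pair $X_i$ with $i\equiv j\pmod3$.

- If $X_i$ is now 'too easy', then $z_i$ becomes 'just right'. Let $Z_j$ be the current value of $D(X_i)$.
- If $X_i$ is now 'too difficult', then $y_i$ becomes 'just right'. Let $Z_j$ be the current value of $E(X_i)$.

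The new labelling respects the order and differs from the old one in at most four settings. The phase lasts as long as $\ell\le Z_j-q$. By Observation 1.1, all its rounds are mistakes and it ends. The value $\ell^{(j)}$ of $\ell$ at its end satisfies $\ell^{(j)}>Z_j-q$.

The count recorded in $Z_j$ does not change until the same pair is reversed again, in phase $j+3$. At that moment the other count of the pair is recorded in $Z_{j+3}$. By (5), $Z_{j+3}\ge2\ell^{(j+2)}-Z_j$, and hence
$$\ell^{(j+3)}\ge2\ell^{(j+2)}-\ell^{(j)}-2q.$$
In terms of $f_j=\ell^{(j)}-\ell^{(j-1)}-2q$, this reads
$$f_{j+3}\ge f_{j+2}+f_{j+1}\qquad(j\ge1).$$

For $j\le3$, the pair has never been 'too easy' before phase $j$. So (5) gives $Z_j\ge2\ell^{(j-1)}$, and $f_j\ge\ell^{(j-1)}-3q\ge1$. By induction, $f_j\ge\varphi^{j-3}$.

As $\ell$ grows by at most one per mistake, phase $j$ contains at least $\varphi^{j-3}$ mistakes. Reaching it takes at most $4j$ relabellings beyond the warm-up. For $V$ below a constant, the one mistake provided by Observation 0 suffices. $\square$

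By Theorem 3, POSM run on the rows of the grid makes $O(nV+n^3\ln n)$ mistakes against every such *player*. The relations between the rows are true, and every penalty derived from them is deserved. Using them nevertheless makes the algorithm exponentially worse.

## 7 Conclusions

We asked whether POSM can follow a changing player although it never discounts an observation. It forgets exactly when the difficulty settings form a disjoint union of chains. On a chain it competes with moving settings, attains the optimal coefficient 2 without tuning, and shares its long-run frequencies with the up-and-down method. On a grid it can be led into exponentially many mistakes. Running it on a minimum chain partition avoids this on every partial order, keeps the original static guarantee, and gives the optimal deterministic rate per relabelling.

Two terms in Theorem 2 are not known to be tight. We do not know whether $N\ln K$ can be replaced by $\ln K$, nor whether the factor $\ln(2+M/P)$ is needed when the coefficient of $M$ is exactly 2. It also remains open to characterise the partial orders on which the mistakes of POSM grow only linearly with the number of relabellings.

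## References

[1] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[2] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

[3] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10:223–231, 1974.

[4] D. Dereniowski, S. Tiegel, P. Uznański, and D. Wolleb-Graf. A framework for searching in graphs in the presence of errors. In *SOSA*, 2019. arXiv:1804.02075.

[5] C. Derman. Non-parametric up-and-down experimentation. *Annals of Mathematical Statistics*, 28:795–798, 1957.

[6] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

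[7] W. J. Dixon and A. M. Mood. A method for obtaining and analyzing sensitivity data. *Journal of the American Statistical Association*, 43:109–126, 1948.

[8] E. Emamjomeh-Zadeh, D. Kempe, M. Mahdian, and R. E. Schapire. Interactive learning of a dynamic structure. In *ALT*, 2020.

[9] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. Deterministic and probabilistic binary search in graphs. In *STOC*, pages 519–532, 2016.

[10] X. Gao, T. Maranzatto, and L. Reyzin. A unified analysis of dynamic interactive learning. arXiv:2204.07071, 2022.

[11] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

[12] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[13] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

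[15] O. Missura and T. Gärtner. Predicting dynamic difficulty. In *NIPS*, 2011.

[16] M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
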